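\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf The Critical Roots of a Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\em critical roots} of a graph are the parameter values at which the optimal solution of
quadratic degree sequence optimization changes, and their number is its {\em height}.
We study them for the random graph $G(n,p)$. We show that height one has a sharp threshold at
$np\sim\log n/(1-\log2)$, below which fractions of denominator $1,2,3,\dots$ become critical roots
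at an infinite sequence of thresholds converging to that of connectivity. We determine the height
asymptotically, and find that it has order $\log n$ above the connectivity threshold,
$(\log n\log\log n)^{3/2}$ at it, and $\log^2n$ at any constant fraction of it.
\end{abstract}

\section{Introduction}

Let $H=(V,F)$ be a graph with $n$ vertices. A subgraph $G\subseteq H$ is identified with its set of
edges, $H-G$ consists of the remaining edges, and $d_v(G)$ is the degree of $v\in V$ in $G$.
We abbreviate $d_v:=d_v(H)$. Meunier and Onn \cite{MO} studied the following problem.

\vskip.2cm\noindent{\bf Quadratic Degree Sequence Optimization.}
For a graph $H$ and $a\in\R$, find
$${\bf QDSO}:\quad \max\ \Big\{f_a(G):=\sum_{v\in V}d_v(G)\,(d_v(G)-a)\ :\ G\subseteq H\Big\}\ .$$
We call the maximizers {\em $a$-optimal}. The next definition is also from \cite{MO}.

\begin{definition}
The number $a$ is a {\em critical root} of $H$ if two $a$-optimal subgraphs have different
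numbers of edges. The number $h$ of distinct critical roots is the {\em height} of $H$.
\end{definition}

It is shown in \cite{MO} that the critical roots are the breakpoints of the optimal value as a
function of $a$, that nonempty graphs have $1\leq h\leq|F|$, with $h=1$ for regular ones, and that
disjoint unions of cliques realize all finite sets of positive integers. The authors ask for a
better understanding of connected graphs. Onn \cite{Onn} has since proved a theorem which implies
that QDSO is solvable in polynomial time. Here we ask a different question:
{\em what are the critical roots of a typical graph?}

A random graph is nearly regular, so one may expect its height to be $1$.
There are two evident obstacles.

\begin{example}{\bf Light edges and heavy vertices.}
If $h=1$ then $H$ and $\emptyset$ are both optimal at the critical root, which is therefore
$a=\sum d_v^2/\sum d_v$. This is impossible if some edge $uv$ has $d_u+d_v<a+1$, since deleting it
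improves on $H$. It is also impossible if some vertex has $d_v>2a-1$, since its star has value
$d_v(d_v+1-2a)>0$.
\end{example}

Let $H=G(n,p)$ be the binomial random graph, and put $D:=np$ and $L:=\log n$, with natural
logarithms. An event holds {\em whp} if its probability tends to $1$ as $n\rightarrow\infty$.
After preparations in Sections \ref{layers} and \ref{random}, we show in Section \ref{main} that if
$D=\Omega(L)$ then whp there is one {\em main root} $a^*\sim D$ at which the optimal subgraph drops
from almost all of $H$ to almost nothing, see Theorem \ref{main_thm}. All other critical roots
come from small trees with unusual degrees, which we examine in Section \ref{lower_upper}.

\vskip.2cm
In Section \ref{above} we take $D\sim cL$ with $c>1$, so that $H$ is whp connected. Theorem
\ref{spectrum} lists all critical roots, apart from $o(D)$ borderline values.
There are explicit constants
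$$c_1={1\over1-\log2}\approx3.259\ >\ c_2\approx2.384\ >\ c_3\approx2.047\ >\ \cdots\ ,
\qquad c_q\rightarrow1\ ,$$
such that for $c>c_q$ no critical root below $a^*$ has denominator $q$, whereas for $c<c_q$
{\em every} fraction of denominator $q$ in an interval of length $\Theta(D)$ ending at $a^*$ is a
critical root. Theorem \ref{threshold} locates the threshold for height $1$ to within a bounded
change in $D$.

\begin{example}\label{numeric}
Let $D=2.2\log n$. Whp the critical roots are $a^*$, the integers from about $0.814D$ to about
$0.965D$, and the multiples of $1\over2$ from there to about $1.048D$. So $h\approx0.317D$.
\end{example}

In Section \ref{below} we pass to $c\leq1$, where the denominators are unbounded, see Theorems
\ref{sub_thm} and \ref{critical_thm}. Altogether, the height is whp as follows.
$$\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l}
\mbox{average degree} & \mbox{height}\\ \hline
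(1-\log2)D-L-{1\over2}\log L\rightarrow\infty & 1\\
D\sim cL,\quad 1<c<c_1 & (\gamma(c)+o(1))\,D\\
D=L+O(1) & \left({17\over4\pi^2}+o(1)\right)(L\log L)^{3/2}\\
D\sim cL,\quad 0<c<1 & \left({16\over\pi^2}\,c\,A(c)+o(1)\right)L^2
\end{array}$$
The functions $\gamma$ and $A$ are explicit and positive, and $A(c)={1-c\over2}$ for ${3\over7}\leq c<1$.

\vskip.2cm
The closest earlier work concerns dense subgraphs. By equation \eqref{line} below, the critical
roots of $H$, less $1$, are the densities in the locally dense decomposition \cite{Tat} of the
{\em line graph} of $H$, also known as its balanced loads \cite{Haj}. For the random graph itself
rather than its line graph, Anantharam and Salez \cite{AS} found the limiting load distribution
when $D$ is constant. Gao, P\'erez-Gim\'enez and Sato \cite{GPS} studied its arboricity and spanning
tree packing number, and found a threshold at $D\sim2c_1L$, where the minimum degree passes half
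the average degree. Like them, we treat the vertices of unusual degree separately and handle the
rest by expansion. These works do not count the distinct loads, and we know of no earlier result on
critical roots of random graphs.

\section{Layers and local conditions}
\label{layers}

In this section $H$ is arbitrary. Let $|G|$ be the number of edges of $G$ and $P(G)$ the
number of pairs of adjacent edges in $G$. Then
\begin{equation}\label{line}
f_a(G)\ =\ 2P(G)-2(a-1)|G|\ .
\end{equation}
So $f_a$ is supermodular, as observed more generally in \cite{Onn}, and for $a\leq a'$ we have
$$f_a(G\cup G')+f_{a'}(G\cap G')\ \geq\ f_a(G)+f_{a'}(G')+2(a'-a)|G'\setminus G|\ .$$
This has two standard consequences, see \cite{Top}. First, the $a$-optimal subgraphs are closed
under union and intersection, so there is a smallest one $G^-_a$ and a largest one $G^+_a$.
Second, they are {\em nested}, that is, $G^+_{a'}\subseteq G^-_a$ for $a<a'$.
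The {\em layer} of $a$ is $G^+_a\setminus G^-_a$. It is nonempty exactly when $a$ is a critical
root, and its connected components are the {\em pieces} of $a$. Components are always taken without
isolated vertices, and denominators refer to lowest terms.

\begin{proposition}\label{pieces}
The layers of the critical roots partition $F$. Adding any pieces of $a$ to $G^-_a$ gives an
$a$-optimal subgraph. Every critical root is a rational number $a\geq1$ whose denominator divides
the number of edges in each of its pieces.
\end{proposition}
\begin{proof}
Fix an edge. The values of $a$ for which some optimal subgraph contains it, and those for which
some optimal subgraph avoids it, form two nonempty closed sets covering $\R$. These sets meet, so
the edge lies in a layer, and by nesting in only one. The pieces of $a$ are vertex disjoint, so
their effects on $f_a(G^-_a)$ add up. Each is at most $0$ and their sum is $0$, so each is $0$.
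By \eqref{line}, $a|Y|$ is then an integer for every piece $Y$. For $a<1$ only $H$ is optimal.
\end{proof}

Whenever a subgraph $G$ is under discussion we write $g_v:=d_v(G)$.
The next lemma is the exchange calculation behind \cite[Lemma 3.4]{MO}.

\begin{lemma}\label{star}
Let $G$ be $a$-optimal and let $S$ be a set of $t\geq1$ neighbors of $v$ in $H$.
\begin{enumerate}
\item If no edge from $v$ to $S$ is in $G$ then $g_v+{t+1\over2}+{1\over t}\sum_{u\in S}g_u\leq a$.
\item If all edges from $v$ to $S$ are in $G$ then $g_v-{t+1\over2}+{1\over t}\sum_{u\in S}g_u\geq a$.
\end{enumerate}
In particular, $g_u+g_v\leq a-1$ for $uv\in H-G$, and $g_u+g_v\geq a+1$ for $uv\in G$.
\end{lemma}
\begin{proof}
Adding the $t$ edges changes $f_a$ by $2tg_v+t^2+\sum_{u\in S}(2g_u+1)-2at$, and deleting them
changes it by $-2tg_v+t^2-\sum_{u\in S}(2g_u-1)+2at$. Neither change can be positive.
\end{proof}

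\section{Properties of the random graph}
\label{random}

From now on $H=G(n,p)$, where $D/L\rightarrow c\in(0,\infty]$, and $n$ is large. Put
$$K:=\lceil L^{1/8}\rceil\ ,\qquad
\eps:=L^{-1/20}\ \mbox{ if }c<\infty\ ,\qquad \eps:=(L/D)^{1/3}\ \mbox{ if }c=\infty\ .$$
A vertex is {\em typical} if $|d_v-D|\leq\eps D$. A subgraph is {\em thin} if each of its edges has
an atypical end. We use the Chernoff bounds \cite[Theorem 2.1]{JLR}, among them
$\Pr(X\leq\mu-t)\leq e^{-t^2/2\mu}$ for a binomial $X$ of mean $\mu$. We also use the fact that, for
a fixed vertex set $W$, the {\em outer degrees} of its vertices, that is, their numbers of neighbors
outside $W$, are binomial, independent of each other, and independent of the edges inside $W$.

\begin{lemma}\label{basic}
For each fixed $\alpha>0$ the following hold whp.
\begin{enumerate}
\item All degrees are $O(D)$ and at most $n/L^{10}$ vertices are atypical. If $c=\infty$ then all
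vertices are typical. If $c<\infty$ then $\sum d_v=nD+o(n)$ and $\sum d_v^2=nD^2+nD+o(n)$.
\item Every $U\subseteq V$ is joined to $V\setminus U$ by at least $p|U|(n-|U|)-nD^{2/3}$ edges.
\item Every $U\subseteq V$ with $1\leq|U|\leq\alpha n/3$ spans fewer than $\alpha D|U|$ edges.
\item Every connected thin subgraph is a tree with at most $K$ atypical vertices.
In particular, every vertex has at most $K$ atypical neighbors.
\end{enumerate}
\end{lemma}
\begin{proof}
1. A vertex is atypical with probability $e^{-\Omega(\eps^2D)}$, and has degree above $CD$ with
probability at most $n^{-2}$ for a large constant $C$. Markov's inequality gives the first two
sentences. The third follows from Chebyshev's inequality, since for $c<\infty$ the variances of
$\sum d_v$ and $\sum d_v(d_v-1)$ are $O(nD)$ and $O(nD^3)$.

2. Each of the $2^n$ sets fails with probability at most $\exp(-nD^{1/3}/2)$.

3. Some set of size $k\leq\alpha n/3$ fails with probability at most
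$$\Big({en\over k}\Big({ek\over2\alpha n}\Big)^{\alpha D}\Big)^k\ \leq\
\Big({e^2\over\alpha}\,2^{-\alpha D}\Big)^k\ ,$$
and the sum over $k\geq1$ tends to $0$.

4. We may assume $c<\infty$. If a set $B$ of at least $j$ vertices meets all edges of a connected
graph, then some subtree with fewer than $2j$ vertices contains $j$ vertices of $B$. Indeed, start at
a vertex of $B$ and repeatedly attach a nearest new one, which is at distance at most $2$.
The expected number of subtrees of $H$ with at most $2K+1$ vertices, of which $K+1$ are atypical, is
at most $n\exp(O(K\log L)-\Omega(K\eps^2D))$, as seen from their outer degrees. This is $o(1)$ since
$K\eps^2D=\Omega(L^{41/40})$. So whp a connected thin subgraph has at most $K$ atypical vertices, and
then any cycle in it has length at most $2K$. The expected number of cycles of length at most $2K$
with an atypical vertex is at most $\exp(O(K\log L)-\Omega(\eps^2D))=o(1)$.
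\end{proof}

The remaining two lemmas say which small trees occur, and with which degrees. Let
$$I(x):=x\log x-x+1\ ,\quad I(0):=1\ ,\qquad \rho(b):=e^{-D}D^b/b!\ .$$
The function $I$ is strictly convex, with $I(1-z)=z^2/2+O(|z|^3)$ near $z=0$. By Stirling's formula,
\begin{equation}\label{stirling}
\log\rho(b)\ =\ -D\,I(b/D)-\tfrac12\log(b+1)+O(1)\ .
\end{equation}

\begin{lemma}\label{cost}
Let $c<\infty$ and fix $j$. Whp every subtree $T$ of $H$ with at most $j$ vertices satisfies
$\sum_{v\in T}I(d_v/D)\leq1/c+o(1)$.
\end{lemma}
\begin{proof}
By \eqref{stirling}, the expected number of such trees with given outer degrees $b_v=O(D)$ is at most
$nD^{O(1)}\exp(-D\sum I(b_v/D))$, and there are $D^{O(1)}$ choices of the $b_v$. So whp all of them
have $D\sum I(b_v/D)\leq L+\sqrt L$. Since $0\leq d_v-b_v\leq j$ and all degrees are $O(D)$, the claim
follows by uniform continuity.
\end{proof}

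An induced subtree of $H$ is {\em clean} if all vertices outside it that are adjacent to it are
typical. A {\em pattern} is a rooted tree $T$ of depth at most $2$ with $O(L)$ vertices, together
with a set of {\em allowed} integer vectors $(\delta_v:v\in T)$, where $d_v(T)\leq\delta_v=O(L)$.
The pattern {\em occurs} if $H$ has a clean copy of $T$ whose vector of degrees in $H$ is allowed.
With $r$ the root, its {\em weight} is
$$w\ :=\ \sum_{\delta\ {\rm allowed}}\rho(\delta_r)\prod_{v\neq r}\rho(\delta_v-1)\ .$$

\begin{lemma}\label{occurs}
Let $c<\infty$. Given $L^{O(1)}$ patterns, each with $nw\geq L^{11}$, whp all of them occur.
\end{lemma}
\begin{proof}
Fix one pattern. We reveal $H$ in $\lfloor n/L^{10}\rfloor$ trials. To {\em process} a vertex is to
query all pairs containing it that were not queried before, stopping early if $L^2$ edges are found.
A vertex is {\em seen} once it is chosen as a root or lies on a found edge. A trial chooses an unseen
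root. It processes the vertices of the prospective copy of $T$ from the root down, using the first
new neighbors of each as its children in $T$, and then processes their other neighbors. It is
abandoned as soon as it finds an edge to a vertex already seen, degrees in $T$ that fit no allowed
vector, or an atypical neighbor outside $T$. A completed trial gives an occurrence.

A trial processes $O(L^2)$ vertices and sees at most $L^4$, so the number $\sigma$ of seen vertices
never exceeds $n/L^6$. Let $b=O(L)$. Whatever the history, processing a vertex finds exactly $b$ new
edges, all to unseen vertices, with probability at least
$${n-\sigma\choose b}p^b(1-p)^n\ \geq\ (1-O(L^{-5}))\,\rho(b)\ .$$
The values $b$ with $|b+1-D|\leq\eps D$ have total $\rho$-mass $1-O(L^{-5})$. So each trial succeeds
with conditional probability at least $(1-o(1))w$, and all fail with probability at most $e^{-L/2}$.
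\end{proof}

Below we assume that the conclusions of Lemmas \ref{basic} and \ref{cost} hold for the finitely many
$\alpha$ and $j$ that we need. All estimates are then uniform over $a$ and over the optimal subgraphs.

\section{The main root}
\label{main}

We now show that the edges between typical vertices all leave the optimal subgraph together.

\begin{theorem}\label{main_thm}
Whp $H$ has a critical root $a^*$ whose layer contains all edges with two typical ends.
For any $a$-optimal $G$, if $a<a^*$ then $H-G$ is thin, and if $a>a^*$ then $G$ is thin.
If $c<\infty$ then $a^*=D+1+o(1)$, and if $c=\infty$ then $a^*$ is the only critical root.
\end{theorem}
\begin{proof}
Let $G$ be $a$-optimal for some $a$. We claim that $G$ or $H-G$ is thin.
Put $\bar g_v:=d_v-g_v$. The inequalities $f_a(G)\geq f_a(\emptyset)$ and $f_a(G)\geq f_a(H)$ can be written as
\begin{equation}\label{two}
\sum g_v\bar g_v\ \leq\ \sum g_v(d_v-a)\ ,\qquad\sum g_v\bar g_v\ \leq\ \sum\bar g_v(a-d_v)\ .
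\end{equation}
Using the first if $a\geq D$ and the second otherwise, we get
$\sum g_v\bar g_v\leq\sum d_v|d_v-D|=o(nD^2)$ by Lemma \ref{basic} part 1. Since
$g_v\bar g_v\geq{1\over2}d_v\min\{g_v,\bar g_v\}$, the same part gives
$\sum\min\{g_v,\bar g_v\}=o(nD)$. Let $U:=\{v:g_v>\bar g_v\}$. An edge $uv$ with $u\in U$ and
$v\notin U$ is counted by $\bar g_u$ or by $g_v$, so there are $o(nD)$ such edges.
By Lemma \ref{basic} part 2, either $V\setminus U$ or $U$ has size $o(n)$.

\vskip.2cm
Suppose first $|V\setminus U|=o(n)$. Then $\sum\bar g_v=o(nD)$, and the first inequality in \eqref{two}
gives $a\leq(1+o(1))D$. Let $B$ be the set of typical vertices with $g_v\leq0.6D$. Each $v\in B$ has
$\bar g_v\geq0.39D$, so $|B|=o(n)$. By Lemma \ref{star} part 1, the mean of $g_u$ over the neighbors
$u$ of $v\in B$ in $H-G$ is at most $a-d_v/2\leq0.54D$. So at least a tenth of them have $g_u\leq0.6D$,
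and $v$ has at least $0.039D-K$ neighbors in $B$. By Lemma \ref{basic} part 3, $B$ is empty.
Every edge $uv\in H-G$ has $g_u+g_v<1.2D$, hence has an atypical end. So $H-G$ is thin.

\vskip.2cm
Suppose next $|U|=o(n)$. Then $\sum g_v=o(nD)$, and the second inequality in \eqref{two} gives
$a\geq(1-o(1))D$. Let $B$ be the set of typical vertices with $g_v\geq0.4D$, so $|B|=o(n)$. By Lemma
\ref{star} part 2, the mean of $g_u$ over the neighbors $u$ of $v\in B$ in $G$ is at least
$a-g_v/2\geq0.49D$. As all degrees are $O(D)$, a fixed positive fraction of them have $g_u\geq0.4D$,
and $v$ has $\Omega(D)$ neighbors in $B$. Again $B$ is empty. Every edge $uv\in G$ has
$g_u+g_v>0.8D$, so $G$ is thin. This proves the claim.

\vskip.2cm
Take an edge with two typical ends and let $a^*$ be the critical root whose layer contains it.
By the claim, $H-G^+_{a^*}$ and $G^-_{a^*}$ are thin. So this layer contains all such edges, and
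the statements for $a\neq a^*$ follow by nesting. If $c=\infty$ then the layer is all of $F$.
If $c<\infty$ then it misses $O(n/L^9)$ edges, so $f_{a^*}(G^+_{a^*})=f_{a^*}(G^-_{a^*})$ yields
$$a^*\ =\ {nD^2+nD+o(n)\over nD+o(n)}\ =\ D+1+o(1)\ .\qedhere$$
\end{proof}

\section{Lower and upper roots}
\label{lower_upper}

In this section $c<\infty$. Call a critical root {\em lower} if it is below $a^*$ and {\em upper}
if it is above. We begin with lower roots. Call a vertex {\em tiny} if $d_v\leq3\eps D$.

\begin{lemma}\label{tiny}
Let $a<a^*$ and let $G$ be $a$-optimal. If $u$ is typical then $g_u\geq d_u-K$,
and every neighbor of $u$ in $H-G$ is tiny.
\end{lemma}
\begin{proof}
The first claim holds since $H-G$ is thin. Suppose $v$ has $t\geq1$ typical neighbors in $H-G$.
Then $g_v+t\geq d_v-K$, and Lemma \ref{star} part 1 gives
${1\over2}(d_v-K)+(1-\eps)D-K\leq a\leq D+2$. So $d_v\leq2\eps D+O(K)\leq3\eps D$.
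\end{proof}

Call a clean tree {\em sealed} if none of its tiny vertices has a neighbor outside it. For given $a$,
define the {\em loss} of an edge set $S$ by $\lambda(S):={1\over2}(f_a(H)-f_a(H-S))$.

\begin{lemma}\label{sealed}
Let $a<a^*$ and let $T$ be sealed. If $\lambda(S)\geq0$ for all $S\subseteq T$, with equality for
some nonempty $S$, then $a$ is a critical root.
\end{lemma}
\begin{proof}
Let $G$ be $a$-optimal. By Lemma \ref{tiny} it contains all edges leaving $T$, so the vertices of $T$
have their full degrees in $G\cup T$. Hence $f_a((G\cup T)-S)=f_a(G\cup T)-2\lambda(S)$ for all
$S\subseteq T$. One of these subgraphs is $G$, so all those with $\lambda(S)=0$ are optimal.
\end{proof}

We apply this using two simple facts. If $S$ consists of $t$ edges at a vertex $v$ then
\begin{equation}\label{loss}
\lambda(S)\ =\ \sum_{uv\in S}(d_u+d_v-a)-{t(t+1)\over2}\ .
\end{equation}
If $y_1,\dots,y_q$ have mean $\mu$ and differ pairwise by at most $W$, then for any set $J$ of $t$ indices,
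\begin{equation}\label{mean}
\sum_{i\in J}y_i\ =\ t\mu+{1\over q}\sum_{i\in J,\ j\notin J}(y_i-y_j)\ \geq\ t\mu-{W\over q}\,t(q-t)\ .
\end{equation}

\begin{lemma}\label{plant}
Let $a<a^*$. Suppose a sealed star with center $v$ has $q\geq1$ leaves whose degrees in $H$ have mean
$a-d_v+{q+1\over2}$ and differ pairwise by at most $q\over2$, and that its other leaves, if any,
have degree at least $a$ in $H$. Then $a$ is a critical root.
\end{lemma}
\begin{proof}
By \eqref{loss} and \eqref{mean}, the edges to $t$ of the $q$ leaves have loss at least
${t(q+1)\over2}-{t(q-t)\over2}-{t(t+1)\over2}=0$, with equality for $t=q$. Including the edges to $j$
other leaves adds at least $j(d_v-t)-{j(j+1)\over2}$, which is nonnegative as $j\leq d_v-t$.
Now apply Lemma \ref{sealed}.
\end{proof}

Note that the required sum of the $q$ degrees is an integer whenever $qa$ is.

\vskip.2cm
We turn to upper roots. A {\em hub} of an $a$-optimal $G$ is a vertex with $g_v\geq a/2$.

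\begin{lemma}\label{hubs}
Let $a>a^*$ and let $G$ be $a$-optimal. Then $G$ is a forest consisting of all edges of $H$ that meet
a hub, and each hub has $d_v\geq2a-O(1)$. The number $j$ of hubs in any component of $G$ is bounded
and satisfies $jI(2a/D)\leq1/c+o(1)$.
\end{lemma}
\begin{proof}
Since $G$ is thin, it is a forest and typical vertices have $g_u\leq K$. By Lemma \ref{star} every
edge of $G$ meets a hub. A hub $v$ has at most $K$ atypical neighbors, each of degree $O(D)$, so the
mean of $g_u$ over its neighbors in $G$ is $O(K)$. Lemma \ref{star} part 2 gives $g_v\geq2a-O(K)$.
Thus $g_v>a-1$, and so no edge at $v$ is missing from $G$.

As in the proof of Lemma \ref{basic} part 4, a component with at least $j$ hubs has a subtree with
$j$ hubs and fewer than $2j$ vertices. For fixed $j$, Lemma \ref{cost} then gives
$jI(2a/D)\leq1/c+o(1)$. This fails for any fixed $j>1/(cI(2))$, so each component has $O(1)$ hubs.
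Its other vertices then have $g_u=O(1)$, so the mean above is $O(1)$ and $g_v\geq2a-O(1)$.
\end{proof}

\begin{proposition}\label{few}
There are $O(D)$ upper roots.
\end{proposition}
\begin{proof}
Let $Y$ be a piece of an upper root $a$. The list of pairs $(d_v(G^-_a),d_v(G^+_a))$ over the vertices
of $Y$ determines $a$, since adding $Y$ to $G^-_a$ does not change $f_a$. The piece contains $O(1)$ hubs
of $G^+_a$. Such a hub $v$ misses an edge in $G^-_a$, so it is not a hub there, and $d_v\leq2a$ by
Lemma \ref{star} part 1. Its pair is therefore $(O(1),2a+O(1))$. The component of $G^+_a$ containing $Y$
is a tree formed by $O(1)$ stars. So the other vertices of $Y$ have bounded pairs, all but $O(1)$ of
which are $(0,1)$, and their number is within $O(1)$ of the sum of the degrees of the hubs in $Y$.
Thus there are $O(1)$ possible lists for each value of $\lfloor a\rfloor$, and $a=O(D)$.
\end{proof}

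\section{Above the connectivity threshold}
\label{above}

For $q\geq1$ and $0\leq x\leq2$ define
$$J_q(x)\ :=\ \min\{I(y)+qI(x-y)\ :\ 0\leq y\leq x\}\ ,\qquad c_q\ :=\ 1/J_q(1)\ .$$
The function $J_q$ is continuous and convex and vanishes only at $2$, so it decreases strictly from
$q+1$ to $0$. For $x>0$ the minimizing $y$ lies strictly between $0$ and $x$, since $I'(0)=-\infty$.
Hence $J_q(1)$ is less than $1$ and strictly increasing in $q$. It tends to $1$, because
$qI(1-y)\leq1$ forces $y\rightarrow0$. So $c_q$ decreases to $1$, and $c_1=1/(2I({1\over2}))=1/(1-\log2)$.

For $1<c<\infty$ define $x_q\in(0,2)$ and $z_1,z_2>{1\over2}$ by
$$J_q(x_q)=1/c\ ,\qquad I(2z_1)=1/c\ ,\qquad2I(2z_2)=1/c\ .$$
Then $x_q<1$ exactly when $c<c_q$. Let $R_1$ be the set of multiples of $1\over2$, and let
$$R_2\ :=\ \Big\{{k+1\over2}+{1\over2k}\ ,\ \ {k+1\over2}+{1\over k}\ ,\ \ {k^2+k-1\over2k-1}\ \ :\ \ k=1,2,\dots\Big\}\ .$$
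We write $\varphi$ for Euler's function and $x_+:=\max\{x,0\}$.

\begin{theorem}\label{spectrum}
Let $D\sim cL$ with $1<c<\infty$, and fix $\eta>0$. Then whp:
\begin{enumerate}
\item If a lower root $a$ has denominator $q$ then $c\leq c_q$ and $a\geq(x_q-\eta)D$.
Conversely, every rational $a$ of denominator $q$ with $(x_q+\eta)D\leq a<a^*$ is a critical root.
\item Every upper root $a$ satisfies $a\in R_j$ and $a\leq(z_j+\eta)D$ for some $j\in\{1,2\}$.
Conversely, every $a\in R_j$ with $a^*<a\leq(z_j-\eta)D$ is a critical root.
\end{enumerate}
Consequently, whp $h=(\gamma(c)+o(1))D$, where
$$\gamma(c)\ :=\ \sum_{q\geq1}\varphi(q)(1-x_q)_+\ +\ 2(z_1-1)_+\ +\ 6(z_2-1)_+\ .$$
\end{theorem}
\begin{proof}
1. As $I(0)=1>1/c$, Lemma \ref{cost} shows that no vertex is tiny. Let $Y$ be a piece of a lower root
$a=xD$. By Lemma \ref{tiny} both ends of every edge of $H-G^-_a$ are atypical, so each vertex lies on
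at most $K$ such edges. Lemma \ref{star}, applied to $G^+_a$ and to $G^-_a$, shows that
$$a+1\ \leq\ d_u+d_v\ \leq\ a-1+2K\qquad\mbox{for all }uv\in Y\ .$$
Fix $j$ and suppose $|Y|\geq j$. Take a subtree of $Y$ with $j$ edges, whose two color classes have
sizes $i$ and $j+1-i$. For some $y\in[0,x]$ the degrees are $(y+o(1))D$ in the first class and
$(x-y+o(1))D$ in the second. By Lemma \ref{cost},
\begin{equation}\label{piece_bound}
J_j(x)\ \leq\ i\,I(y)+(j+1-i)\,I(x-y)\ \leq\ 1/c+o(1)\ ,
\end{equation}
where the first inequality holds for $i=1$ and $i=j$ by definition, and in between by linearity.
Since $x\leq1+o(1)$, this fails for the least $j$ with $c_j<c$. So $|Y|$ is less than this $j$.
By Proposition \ref{pieces} the denominator of $a$ is some $q\leq|Y|$. Hence $c\leq c_q$, and
\eqref{piece_bound} with $j=q$ gives $x\geq x_q-o(1)$.

For the converse only the finitely many $q$ with $x_q<1$ matter. Let $a=xD\leq D+2$ have denominator
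$q$, with $x\geq x_q+\eta$, and let $y$ attain $J_q(x)$. Consider the star with $q$ leaves, with degree
$\lfloor yD\rfloor$ prescribed at the center, and with leaf degrees as equal as possible subject to the
mean in Lemma \ref{plant}. By \eqref{stirling} this pattern has
$\log(nw)=L-DJ_q(x)+o(L)=\Omega(L)$. By Lemma \ref{occurs} whp all these $O(D)$ patterns occur.
Their copies are sealed, as no vertex is tiny, and Lemma \ref{plant} applies.

\vskip.2cm
2. Let $a$ be an upper root and let $T$ be a component of $G^+_a$ containing a piece. Then $T$ and its
proper subgraph $T\cap G^-_a$ both maximize $f_a$ among subgraphs of $T$. By Lemma \ref{hubs} both are
unions of full stars at hubs of $T$. As $3I(2)>1$, the number of hubs is $j\in\{1,2\}$, and
$a\leq(z_j+o(1))D$. Note that $z_2<z_1$. A star $S_k$ with $k$ edges has $f_a(S_k)=k(k+1-2a)$, so $j=1$
gives $a\in R_1$. If $j=2$, with hub degrees $k\geq l>2$, then
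$$f_a(T)\ =\ f_a(S_k)+f_a(S_l)+
\begin{cases}2&\mbox{if the hubs share a leaf,}\\2(a-1)&\mbox{if the hubs are adjacent.}\end{cases}$$
In these two cases the inequality $f_a(T)\geq f_a(S_k)$ reads $a\leq{l+1\over2}+{1\over l}$ and
$a\leq{l+2\over2}$ respectively. So if $T$ ties with $S_k$ then $a\in R_2\cup R_1$, and likewise for $S_l$.
If $T$ ties with $\emptyset$ then $f_a(S_k)\leq0$, that is, $a\geq{k+1\over2}$. In the first case this
forces $k=l$, and then $f_a(T)=0$ gives $a={k+1\over2}+{1\over2k}$. In the second, either $k=l+1$ and
$a={k+1\over2}$, or $k=l$ and $a={k^2+k-1\over2k-1}$.

For the converse, given $a={k+1\over2}$ let $T:=S_k$. For the three types of numbers in $R_2$ let $T$ be,
respectively, two stars $S_k$ sharing a leaf, the stars $S_k$ and $S_{k+1}$ sharing a leaf, and two stars
$S_k$ with adjacent centers. By the formulas above, $T$ maximizes $f_a$ among unions of its full stars and
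ties with a smaller such union. Prescribe that the $j$ centers have no further neighbors, and allow all
typical degrees elsewhere. For $D\leq a\leq(z_j-\eta)D$ this pattern has
$\log(nw)=L-jDI(2a/D)+o(L)=\Omega(L)$, so whp all these patterns occur. Edges leaving the copy of $T$
have two typical ends. So for $a>a^*$ an optimal subgraph avoids them, and meets $T$ in a union of full
stars. Replacing this union by either of the two maximizers shows that $a$ is a critical root.

\vskip.2cm
Finally, per unit length there are $\varphi(q)$ fractions of denominator $q$, two members of $R_1$, and,
for large $a$, six members of $R_2$, none of which is in $R_1$. Letting $\eta\rightarrow0$ gives $h$.
\end{proof}

So upper roots from $R_1$ appear at $c=1/I(2)\approx2.589$, and from $R_2$ at half this value.

\vskip.2cm\noindent
{\bf Example \ref{numeric} continued.}
{\em For $c=2.2$ we have $c_3<c<c_2$, and we compute $x_1\approx0.814$, $x_2\approx0.965$,
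$z_1\approx1.048$ and $z_2<1$. Hence $\gamma(c)=(1-x_1)+(1-x_2)+2(z_1-1)\approx0.317$.}

\vskip.2cm
We conclude this section by sharpening the first threshold.

\begin{theorem}\label{threshold}
Let $D=\Omega(L)$ and $\theta:=(1-\log2)D-L-{1\over2}\log L$.
If $\theta\rightarrow\infty$ then whp $h=1$. If $\theta\rightarrow-\infty$ then whp $h\geq2$.
\end{theorem}
\begin{proof}
Passing to subsequences, we may assume $D/L\rightarrow c\in(0,\infty]$. If $c>c_1$ then whp $h=1$ by
Theorems \ref{main_thm} and \ref{spectrum}. Let $X_b$ count the edges $uv$ with $d_u+d_v\leq D+b$.
By Lemma \ref{star}, an edge counted by $X_0$ lies in the layer of a root $a\leq D-1<a^*$, so $X_0>0$
implies $h\geq2$. If $c<c_1$ then whp $X_0>0$, by Lemma \ref{occurs} applied to an edge with both
degrees $\lfloor D/2\rfloor$.

Now let $c=c_1$. Whp there is no upper root, and by \eqref{piece_bound} every piece of a lower root is a
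single edge. If $h\geq2$ then the least root $a$ is lower and has $G^+_a=H$. Deleting a piece $uv$ from $H$
does not change $f_a$, so $d_u+d_v=a+1$ and $X_3>0$. For fixed $b$,
$$\mathbb{E}X_b\ =\ {n\choose2}p\,\Pr\big({\rm Bin}(2n-4,p)\leq D+b-2\big)
\ =\ \Theta\big(nD\cdot D^{-1/2}e^{-(1-\log2)D}\big)\ =\ \Theta(e^{-\theta})\ ,$$
since the tail has the order of its last term. If $\theta\rightarrow\infty$ then whp $X_3=0$.
If $\theta\rightarrow-\infty$ then $\mathbb{E}X_0\rightarrow\infty$. Pairs of disjoint edges contribute at
most $(1+o(1))(\mathbb{E}X_0)^2$ to $\mathbb{E}X_0^2$, as seen by ignoring the four vertex pairs between them.
By \eqref{stirling}, and since $I$ decreases on $[0,1]$, pairs of distinct adjacent edges contribute at most
$\exp(L-DJ_2(1)+o(L))=o(1)$. So whp $X_0>0$ by Chebyshev's inequality.
\end{proof}

\section{At and below the connectivity threshold}
\label{below}

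Now let $0<c\leq1$. A piece may now contain many edges at a tiny vertex, and this makes large
denominators possible. Throughout this section we write a rational $a$ as $D-s$ and denote its
denominator by $q$. Lower roots have $-2\leq s\leq D$. We first give a necessary condition.

\begin{lemma}\label{necessary}
Whp, for every lower root with $q>4K$ there are integers $k\geq1$ and $1\leq q_i\leq N_i\leq3\eps D$,
$i=1,\dots,k$, such that $\sum q_i\geq q-2K$ and, with $\sigma_i:=(s-3K+N_i-q_i/2)_+$,
\begin{equation}\label{budget}
kD+\sum_{i=1}^k{q_i\sigma_i^2\over2D}\ \leq\ L+L^{1/4}+\sum_{i=1}^kN_i\log{2eD\over N_i}\ .
\end{equation}
\end{lemma}
\begin{proof}
Let $G:=G^-_a$ and let $Z$ be a component of $H-G$ containing a piece of $a$. Then $Z$ is a thin tree
with at least $q$ edges, and some subtree $T$ with at most $2K$ vertices contains all its atypical
vertices. By Lemma \ref{tiny}, each other vertex of $Z$ is a leaf attached to a tiny vertex of $T$.
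Let $v_1,\dots,v_k$ be the vertices of $T$ having such leaves, $S_i$ the set of these leaves at $v_i$,
and $q_i:=|S_i|$. Then $\sum q_i\geq q-2K$. Take outer degrees with respect to the vertex set of $Z$.
Let $b_i$ be the outer degree of $v_i$ and let $N_i:=q_i+b_i\leq3\eps D$. As $b_i\leq g_{v_i}$,
Lemmas \ref{star} and \ref{tiny} give
\begin{equation}\label{deficit}
\sum_{u\in S_i}d_u\ \leq\ q_i\big(D-\lfloor s\rfloor+K-b_i-q_i/2\big)\ .
\end{equation}

We bound the expected number of such configurations for given values of $|T|,k,q_i,b_i,\lfloor s\rfloor$.
The tree $T$ and the choice of the $v_i$ contribute $ne^{O(K\log L)}$. The set $S_i$ with its edges to
$v_i$ contributes at most $D^{q_i}/q_i!$, and the outer degree of $v_i$ at most $2\rho(b_i)$. The sum
of the outer degrees in $S_i$ is binomial with mean between $q_i(D-1)$ and $q_iD$. So it obeys the
bound \eqref{deficit} with probability at most $\exp(-q_i\tau_i^2/2D)$, where
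$\tau_i:=(\lfloor s\rfloor-2K+b_i+q_i/2)_+\geq\sigma_i$. These events are independent, and
$D^{N_i}/(q_i!\,b_i!)\leq(2eD/N_i)^{N_i}$. So the expected number is at most
$$\exp\Big(L+O(K\log L)-kD+\sum_{i=1}^k\Big(N_i\log{2eD\over N_i}-{q_i\tau_i^2\over2D}\Big)\Big)\ .$$
There are $e^{O(K\log L)}$ choices of the values, and $K\log L=o(L^{1/4})$. So whp every configuration
in $H$ satisfies \eqref{budget} with $\tau_i$ in place of $\sigma_i$, and hence satisfies \eqref{budget}.
\end{proof}

In both theorems below, the lower roots fill a region of the $(q,s)$-plane, and we count them as follows.

\begin{lemma}\label{count}
Let $M=M(n)\geq\sqrt L$, and let $\psi:(0,\infty)\rightarrow[0,\infty)$ be continuous with bounded support
and with $t\psi(t)$ bounded. Suppose that, for each fixed $\eta>0$, whp:
\begin{enumerate}
\item Lower roots with $q>4K$ have $q=O(M)$ and $s\leq O(M^2/q)$, with constants independent of $\eta$.
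\item Lower roots with $q\geq\eta M$ have $s\leq(\psi(q/M)+\eta)M$.
\item All rationals with $q\geq\eta M$ and $0\leq s\leq(\psi(q/M)-\eta)M$ are critical roots.
\end{enumerate}
Then whp $h=\big({6\over\pi^2}\int_0^\infty t\psi(t)\,dt+o(1)\big)M^3$.
\end{lemma}
\begin{proof}
By Proposition \ref{few}, the upper roots and the lower roots with $q\leq4K$ number $O(K^2D)=o(M^3)$.
An interval of length $\ell$ contains $\varphi(q)(\ell+O(1))$ fractions of denominator $q$. So by 1 there
are $O(\eta M^3)$ lower roots with $4K<q<\eta M$. By 2 and 3, each of the $O(M)$ remaining denominators
contributes $\varphi(q)(\psi(q/M)+O(\eta))M$. Now sum by parts, using
$\sum_{q\leq Q}\varphi(q)\sim3Q^2/\pi^2$ \cite[Theorem 330]{HW}, and let $\eta\rightarrow0$.
\end{proof}

For $0<c<1$ let $A(c)$ be the area of the union of the triangles with vertices
$$(0,0)\ ,\quad(0,\sqrt{1-kc})\ ,\quad(k\sqrt{1-kc},0)\ ,\qquad k=1,\dots,\lfloor1/c\rfloor\ .$$
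For $c\geq{3\over7}$ the first triangle contains any other, so $A(c)={1-c\over2}$.

\begin{theorem}\label{sub_thm}
If $D\sim cL$ with $0<c<1$ then whp $h=\big({16\over\pi^2}\,c\,A(c)+o(1)\big)\log^2n$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{count} with
$$M:=(2DL)^{1/3}\ ,\qquad\psi(t):=\max_{1\leq k\leq1/c}\Big(\sqrt{1-kc\over t}-{t\over2k}\Big)_+\ .$$
We have $M^3\sim2cL^2$, and substituting $x=t^{3/2}/2$ gives $\int t\psi(t)\,dt={4\over3}A(c)$.
So it remains to verify the three conditions.

In \eqref{budget} the last sum is $o(kD)$, so $k\leq1/c$. Also $\sigma_i\geq(s-3K+q_i/2)_+$, and the
function $y\mapsto y(s-3K+y/2)_+^2$ is convex and nondecreasing for $y\geq0$. So, with $q':=q-2K$,
$$q'\Big(s-3K+{q'\over2k}\Big)_+^2\ \leq\ \sum_{i=1}^kq_i\sigma_i^2\ \leq\ (1-kc+o(1))M^3\ .$$
This gives condition 2. As $s\geq-2$, it also gives $q=O(M)$ and $s\leq3K+O(M^{3/2}q^{-1/2})$, hence condition 1.

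\vskip.2cm
For condition 3, let $a$ be as in that condition and let $k$ attain the maximum in $\psi(q/M)$. Then
\begin{equation}\label{slack}
q\Big(s+{q\over2k}\Big)^2\ \leq\ (1-kc-\Omega(1))M^3\ .
\end{equation}
Write $q=q_1+\dots+q_k$ with the $q_i$ as equal as possible. Let $T$ be the union of stars
$T_1,\dots,T_k$ which share one leaf, the root of $T$, and are otherwise disjoint, where $T_i$ has $q_i$
edges. Prescribe degree $q_i$ at the center of $T_i$.

Since $aq$ is an integer, there are numbers $r_i$ with each $r_i+aq_i$ an integer and
$\sum r_i={k\choose2}$. Choose them with $\sum r_i^2$ least, so that they differ pairwise by at most $1$.
By \eqref{loss}, the equation $\lambda(T_i)=r_i$ prescribes an integer value for the sum of the leaf degrees
in $T_i$. Give the root degree $\lfloor a-{q\over2k}\rfloor$, and choose the other leaf degrees in each
$T_i$ as equal as possible with this sum. Then all leaves have degree $D-(s+{q\over2k})+O(1)$.
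Each center contributes at least $e^{-D}$ to the weight. As $q$ and $s$ are $O(L^{2/3})$, equations
\eqref{stirling} and \eqref{slack} give
$$\log(nw)\ \geq\ L-kD-{q\over2D}\Big(s+{q\over2k}\Big)^2-O(q\log L)\ =\ \Omega(L)\ .$$
So whp all these patterns occur. Their copies are sealed, since only the centers are tiny.

Let $S\subseteq T$ have $j$ edges at the root. By \eqref{line},
$\lambda(S)=\sum_i\lambda(S\cap T_i)-{j\choose2}$. If $S\cap T_i$ has $t$ edges then \eqref{loss} and
\eqref{mean} give
$$\lambda(S\cap T_i)\ \geq\ {t\,r_i\over q_i}+t(q_i-t)\Big({1\over2}-{O(1)\over q_i}\Big)\ .$$
This is at least $-O(1)$ for every $t$, and tends to infinity if $0<t<q_i$. So $\lambda(S)>0$ unless $S$ is
a union of $j$ whole stars. In that case \eqref{mean}, applied to the $r_i$, gives
$$\lambda(S)\ \geq\ {j(k-1)\over2}-{j(k-j)\over k}-{j\choose2}\ =\ j(k-j)\Big({1\over2}-{1\over k}\Big)\ \geq\ 0\ ,$$
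where for $k=1$ we use $j(k-j)=0$. Since $\lambda(T)=0$, Lemma \ref{sealed} shows that $a$ is a critical root.
\end{proof}

At the connectivity threshold a single star suffices. But now the number of ways to choose the neighbors
of its center matters, and for small $q$ it is best to give the center more than $q$ of them.

\begin{theorem}\label{critical_thm}
If $D=L+O(1)$ then whp $h=\big({17\over4\pi^2}+o(1)\big)(\log n\log\log n)^{3/2}$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{count} with $M:=\sqrt{L\log L}$ and the nonincreasing function
$$\psi(t)\ :=\ \max_{\nu\geq t}\Big(\sqrt{\nu\over t}-\nu+{t\over2}\Big)_+\ =\
\begin{cases}{1\over4t}+{t\over2}&\mbox{if }0<t\leq{1\over2}\ ,\\[2pt]
(1-{t\over2})_+&\mbox{if }t\geq{1\over2}\ ,\end{cases}$$
where the maximum is attained at $\nu=\max\{t,{1\over4t}\}$. We have
$\int t\psi(t)\,dt={7\over48}+{27\over48}={17\over24}$, so again it remains to verify the three conditions.

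Inequality \eqref{budget} now forces $k=1$. With $N:=N_1$ and $\sigma:=\sigma_1$ it becomes
\begin{equation}\label{one}
q_1\sigma^2\ \leq\ O(L^{5/4})+2DN\log(2eD/N)\ .
\end{equation}
By the definition of $\sigma$ we have $q_1\leq N\leq2\sigma+O(K)$ and $s\leq\sigma+3K$. If
$\sigma\geq L^{1/4}$ then the right side of \eqref{one} is $O(M^2\sigma)$, so $q_1\sigma=O(M^2)$ and
$q_1=O(M)$. These two bounds also hold if $\sigma<L^{1/4}$. Since $q_1\geq q-2K\geq q/2$, condition 1 follows.
If $q\geq\eta M$ then $q_1$ and $N$ are $\Theta(M)$, so $\log(2eD/N)\sim{1\over2}\log L$ and \eqref{one}
reads $q_1\sigma^2\leq(1+o(1))NM^2$. Therefore
$$s\ \leq\ M\sqrt{N/q_1}-N+q_1/2+o(M)\ \leq\ (\psi(q_1/M)+o(1))M\ \leq\ (\psi(q/M)+o(1))M\ ,$$
which is condition 2.

\vskip.2cm
For condition 3, let $a$ be as in that condition. Put $t:=q/M$, let $\nu$ attain $\psi(t)$, and let
$N:=\lceil\nu M\rceil\geq q$ and $\sigma:=s+N-q/2$. Then $0\leq\sigma\leq(\sqrt{\nu/t}-\eta)M+1$, so
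$t\sigma^2/M^2\leq\nu-\Omega(1)$. Consider the star with $N$ leaves, rooted at its center, with degree $N$
prescribed there. Fix integers $m_1,\dots,m_q$, as equal as possible, with mean
$a-N+{q+1\over2}=D-\sigma+{1\over2}$. At the first $q$ leaves allow all degree vectors
$$(m_i+y_i-y_{i-1}:i=1,\dots,q)\ ,\qquad y_0=y_q=0\ ,\quad y_1,\dots,y_{q-1}\in\{0,\dots,\lfloor\sqrt D\rfloor\}\ ,$$
and at the other leaves allow all degrees in $[D,2D]$. As $2\sqrt D+1\leq q/2$ and $a\leq D$, any occurrence
of this pattern is a sealed star as in Lemma \ref{plant}.

We estimate the weight. The center contributes $\rho(N)\geq e^{-D}(D/N)^N$. There are at least
$D^{(q-1)/2}$ vectors for the first $q$ leaves, and by \eqref{stirling} each entry contributes
$D^{-1/2}\exp(-\sigma^2/2D+O(\sqrt{\log L}))$. Each other leaf contributes at least $1\over3$. Hence
$$\log(nw)\ \geq\ {N\over2}\log L-{q\sigma^2\over2D}-o(M\log L)
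\ =\ {M\log L\over2}\Big(\nu-{t\sigma^2\over M^2}-o(1)\Big)\ =\ \Omega(M\log L)\ .$$
By Lemma \ref{occurs} whp all these patterns occur, and condition 3 follows.
\end{proof}

Our proofs use the assumption $D=\Omega(\log n)$, in particular to bound the number of hubs in a component.
For sparser graphs the upper roots may no longer be negligible.

\begin{question}
What is the height of $G(n,p)$ when $np=o(\log n)$, and in particular when $np$ is constant?
\end{question}

\begin{thebibliography}{9}

\bibitem{AS}
V. Anantharam and J. Salez.
The densest subgraph problem in sparse random graphs.
{\em Annals of Applied Probability} 26:305--327 (2016).

\bibitem{GPS}
P. Gao, X. P\'erez-Gim\'enez and C. M. Sato.
Arboricity and spanning-tree packing in random graphs with an application to load balancing.
arXiv:1303.3881 (2013).

\bibitem{Haj}
B. Hajek.
Performance of global load balancing by local adjustment.
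{\em IEEE Transactions on Information Theory} 36:1398--1414 (1990).

\bibitem{HW}
G. H. Hardy and E. M. Wright.
{\em An Introduction to the Theory of Numbers}, sixth edition. Oxford University Press (2008).

\bibitem{JLR}
S. Janson, T. {\L}uczak and A. Ruci\'nski.
{\em Random Graphs}. Wiley (2000).

\bibitem{MO}
F. Meunier and S. Onn.
Quadratic degree sequence optimization and the critical roots of a graph.
arXiv:2608.05827 (2026).

\bibitem{Onn}
S. Onn.
Concave degree sequence optimization.
arXiv:2612.26634 (2026).

\bibitem{Tat}
N. Tatti.
Density-friendly graph decomposition.
arXiv:1904.03467 (2019).

\bibitem{Top}
D. M. Topkis.
Minimizing a submodular function on a lattice.
{\em Operations Research} 26:305--321 (1978).

\end{thebibliography}

\end{document}
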